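# Thrifty Equilibria as Budget Perturbed Fixed Points: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public spaces with limited capacity can be priced through a Fisher market in which each agent has her own physical constraints. The main theorem of Jalota, Qi, Pavone and Ye matches the equilibria of this market with the fixed points of a budget perturbed Eisenberg–Gale program. We give a short proof of the exact form of this correspondence, for linear utilities, positive budgets and any linear constraints that permit the empty bundle. The fixed points are precisely the *thrifty* equilibria, those in which each agent buys a cheapest optimal bundle. The proof observes that the optimality conditions of the social program are also those of each agent's expenditure minimization problem.

Thriftiness is a necessary correction to the original statement: a market with two agents can have an equilibrium and no fixed point. It is automatic when no agent, ignoring her budget, has two distinct best bundles. We also give a short proof of the same authors' existence theorem, for disjoint resource types, positive utilities, a feasible supply and an unconstrained good of positive capacity.

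## 1 Introduction

When a beach or a park can admit only a limited number of visitors, access can be rationed by giving everyone artificial currency and pricing the available places. Fisher markets are the standard model for such a scheme. With linear utilities, their equilibrium prices are the multipliers of the capacity constraints in the Eisenberg–Gale program, which maximizes a budget weighted sum of logarithmic utilities [1].

Visitors face more than a budget, however. A person may have use for at most one beach visit per day. Once such physical constraints are added to the program, its prices can leave budgets unspent. Jalota, Qi, Pavone and Ye [2] repair this by raising each agent's weight by a perturbation $\lambda_i$. Their main result, Theorem 4 of [2], says that equilibria correspond to the *fixed points* at which $\lambda_i$ equals the sum of the multipliers of agent $i$'s physical constraints.

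Their proof compares the Karush–Kuhn–Tucker (KKT) conditions of the social program with those of utility maximization. Passing between the two systems means rescaling by the multiplier $y_i$ of the budget constraint. When $y_i=0$ this is impossible, and a second argument builds the multipliers from a geometric description of demand by "virtual products". The aim of this paper is to

> *derive the correspondence from a single system of optimality conditions, with no rescaling and no case analysis.*

### 1.1 Our Contributions

We replace utility maximization by expenditure minimization. The resulting linear program has the same optimality conditions as the social program, and the fixed point equation says that its value equals the budget. We obtain the following results for linear utilities, positive budgets and linear constraints that permit the empty bundle.

- **Exact correspondence.** An allocation and a price vector come from a fixed point if and only if they form a thrifty equilibrium (Theorem 1). The whole proof is in Appendices A.1 and A.2. It uses only linear programming duality and the KKT conditions, and it includes satiated agents.
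- **The original statement.** Theorem 4 of [2] does not mention thriftiness, and as worded it is false (Proposition 1). It holds when no agent has two distinct best bundles in the absence of a budget (Corollary 1). In the model of [2], this covers all markets with positive utilities and no ties within a type, and all markets in which every agent values some unconstrained good.

Separately, we reprove the existence theorem of [2] by one application of Brouwer's theorem (Theorem 2). This result assumes disjoint types, positive utilities, a feasible supply and, for each agent, an unconstrained good of positive capacity.

### 1.2 Related Work

The model, the perturbed program and the fixed point equation are due to Jalota et al. [2], who extended them to general linear constraints in [3]. Our comments on numbered statements and their proofs concern the 2020 version [2] only.

The cheapest-bundle rule goes back to Hylland and Zeckhauser [4], and it is well known that matching market equilibria can be inefficient without it. Our counterexample is an instance of that phenomenon. We take the word *thrifty* from Garg, Tao and Végh [5], who study such equilibria for constrained piecewise linear concave utilities. The relation between utility maximization and expenditure minimization is classical [6, Section 3.E], and Lemma 1 is a version of it. Goktas, Areyan Viqueira and Greenwald [7] use expenditure functions to study the dual of the Eisenberg–Gale program for homogeneous utilities.

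Finding equilibria by adjusting welfare weights is an idea of Negishi [8]. Close to our setting, Devanur et al. [9, Theorem 3] show for markets with covering constraints that a primal–dual solution of a weighted linear program is an equilibrium if it exhausts all budgets. Our existence proof combines such weights with the price player of Arrow and Debreu [10] and the standard projection argument for variational inequalities [11]. Our contribution is to identify the optimality conditions of the perturbed program with those of expenditure minimization, which gives both the short proof and the corrected statement.

Section 2 describes the agents' problems, Section 3 presents the correspondence, and Section 4 treats existence. Section 5 concludes, and the Appendix contains the complete proofs.

## 2 The Individual Optimization Problem

### 2.1 Modelling Framework

There are $n$ agents and $m$ divisible goods with capacities $\bar s\in\mathbb R^m_{\ge0}$. Agent $i$ has a budget $w_i>0$, a utility vector $u_i\in\mathbb R^m_{\ge0}$, and a set of permitted bundles

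$$X_i=\{z\in\mathbb R^m_{\ge 0}: A_iz\le b_i\},\qquad b_i\ge0 .$$

Thus $X_i$ is convex and contains $0$. At prices $p$, she solves

$$\max\{u_i\cdot z:\ p\cdot z\le w_i,\ z\in X_i\}. \tag{IOP}$$

We call the setting of [2] the *type model*. There, some or all goods are grouped into disjoint types, and the constraints of agent $i$ are $\sum_{j\in t}z_j\le1$ for the types $t$ in a set $T_i$. In particular, $b_i$ is the all-ones vector.

An allocation $x=(x_1,\dots,x_n)$ is *feasible* if $x_i\in X_i$ for all $i$ and $\sum_i x_i=\bar s$. We write $U_i=u_i\cdot x_i$.

**Definition 1.** A pair $(x,p)$ is an *equilibrium* if $x$ is feasible and each $x_i$ solves IOP with $p\cdot x_i=w_i$. It is *thrifty* if, in addition, no agent has an optimal solution of IOP that costs less than $x_i$.

We allow prices of either sign. The same vector $p$ appears on both sides of our correspondence, so requiring $p\ge0$ on both sides gives the convention of [2].

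### 2.2 Characterizing Cheapest Optimal Bundles

Given $x_i\in X_i$, the *expenditure optimization problem* asks for the cheapest way to do at least as well:

$$\min\{p\cdot z:\ u_i\cdot z\ge U_i,\ z\in X_i\}. \tag{EOP}$$

**Lemma 1.** *Let $x_i\in X_i$ and $p\cdot x_i=w_i$. Then $x_i$ is a cheapest optimal solution of IOP if and only if it solves EOP.*

The proof, in Appendix A.1, scales a better bundle towards the origin.

## 3 The Social Optimization Problem and its Fixed Points

### 3.1 The Budget Perturbed Problem

For $\lambda\in\mathbb R^n_{\ge0}$, the budget perturbed social optimization problem is

$$
\begin{aligned}
\max_{x\ge0}\quad &\sum_i (w_i+\lambda_i)\log(u_i\cdot x_i)\\
\text{s.t.}\quad &\sum_i x_i=\bar s,\qquad A_ix_i\le b_i\quad\text{for all } i,
\end{aligned}
\tag{BP-SOP}
$$

on the domain where every $U_i$ is positive. Let $p$ be the multiplier vector of the capacity constraints, and let $r_i\ge0$ be that of agent $i$'s physical constraints.

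**Definition 2.** A tuple $(\lambda,x,p,r)$ is a *fixed point* if $x$ is optimal for BP-SOP at $\lambda$, the pair $(p,r)$ consists of optimal multipliers, and $\lambda_i=b_i\cdot r_i$ for all $i$.

In the type model, the last condition is the equation $\lambda_i=\sum_t r_{it}$ of [2].

### 3.2 Fixed Points are the Thrifty Equilibria

**Theorem 1.** *In any market of Section 2.1, a pair $(x,p)$ is a thrifty equilibrium if and only if $(\lambda,x,p,r)$ is a fixed point for some $\lambda$ and $r$.*

*Proof (Sketch).* A bundle $x_i$ solves EOP exactly when some $\alpha_i\ge0$ and $r_i\ge0$ satisfy

$$\alpha_iu_i\le p+A_i^{\top}r_i,\qquad \alpha_iU_i=p\cdot x_i+b_i\cdot r_i .$$

These are also the KKT conditions of BP-SOP, with $\alpha_iU_i=w_i+\lambda_i$. Hence $\lambda_i=b_i\cdot r_i$ is equivalent to $p\cdot x_i=w_i$, and Lemma 1 applies.

The complete proof is in Appendix A.2.

### 3.3 An Equilibrium may not be a Fixed Point

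Theorem 1 identifies the fixed points in every market, so the correspondence cannot extend to a larger class of equilibria. The restriction matters even if one compares only price vectors.

**Proposition 1.** *There is a market in the type model, with two agents, two goods and positive utilities, that has an equilibrium with positive prices but no fixed point.*

The example is in Appendix A.3. It has an agent who is indifferent between two goods of one type. The argument of [2] for $y_i=0$ divides by the difference between such utilities, and so breaks down there.

### 3.4 Condition under which Every Equilibrium is a Fixed Point

**Corollary 1.** *Suppose that each $u_i\cdot z$ has at most one maximizer over $X_i$. Then $(x,p)$ is an equilibrium if and only if it comes from a fixed point. The hypothesis holds for agent $i$ if either*

1. *she has positive utility for a good that appears in none of her constraints, or*
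2. *the market is in the type model, her utilities are positive, and she has a unique favorite good in each type of $T_i$.*

The proof is in Appendix A.4. Theorem 1 also covers, without this hypothesis, every equilibrium in which all budget multipliers $y_i$ are positive. In that case complementary slackness makes every optimal bundle cost exactly $w_i$.

### 3.5 Economic Meaning of the Perturbations

The multiplier $\alpha_i$ is agent $i$'s marginal cost of utility. The perturbation $\lambda_i=\alpha_iU_i-w_i$ is therefore her surplus when utility is valued at that rate.

The proof of Theorem 1 shows that the fixed points over a thrifty equilibrium correspond bijectively to the choices of one optimal dual solution of EOP for each agent. These choices need not be unique. With one agent, one good, one constraint and all data equal to $1$, every $\lambda=r\ge0$ gives a fixed point with $p=1$. The phrase "one-to-one" in [2] should thus be read as the two implications stated there, and not as uniqueness of $\lambda$.

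## 4 Existence of a Fixed Point

The next result recovers Theorem 1 of [2]. We state explicitly two assumptions that its proof uses, namely feasibility and positive capacity. The result plays no part in the proof of our Theorem 1.

**Theorem 2.** *In the type model, suppose that all $u_{ij}$ are positive and that a feasible allocation exists. Suppose also that each agent $i$ has a good $j(i)$ of positive capacity that appears in none of her constraints. Then there is a thrifty equilibrium with $p\ge0$, and hence a fixed point.*

*Proof (Sketch).* Let agent $i$ maximize $(\alpha_iu_i-p)\cdot z$, let prices respond to excess demand, and let $\alpha_i$ respond to her unspent budget. Brouwer's theorem gives a rest point in a bounded region. The unconstrained good keeps $\alpha_i$ below its bound, which forces the budget to be spent.

The complete proof is in Appendix A.5.

## 5 Conclusions and Future Work

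For linear utilities, positive budgets and linear constraints that permit the empty bundle, a fixed point of BP-SOP is a feasible allocation together with dual certificates that each agent's utility costs exactly her budget. This explains both the form of the perturbation and the need for thriftiness.

We have not addressed the convergence of the iteration proposed in [2]. Proposition 1 shows that a convergence theorem must assume more than the existence of an equilibrium. The hypotheses of Theorem 2 are a natural place to start.

## Appendix

### A.1 Proof of Lemma 1

Suppose that $x_i$ is a cheapest optimal solution of IOP. A bundle that is feasible for EOP and costs less than $w_i$ would be a cheaper optimal solution of IOP. Hence $x_i$ solves EOP.

Conversely, suppose that $x_i$ solves EOP. If an affordable $z\in X_i$ had $u_i\cdot z>U_i$, put $\theta=U_i/(u_i\cdot z)\in[0,1)$. Then $\theta z\in X_i$ would have utility $U_i$ and cost at most $\theta w_i<w_i$, a contradiction. So $x_i$ solves IOP. Every other optimal solution is feasible for EOP, and therefore costs at least $w_i$. ∎

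### A.2 Proof of Theorem 1

We use two textbook facts [12, Chapter 5].

- A feasible point of $\min\{c\cdot z: Bz\ge d,\ z\ge0\}$ is optimal if and only if its value equals $d\cdot y$ for some $y\ge0$ with $B^\top y\le c$.
- For a differentiable concave objective on an open convex domain with linear constraints, the KKT conditions characterize optimal solutions together with their optimal multipliers.

Both sides of the theorem require $x$ to be feasible, so assume that it is. By the first fact, $x_i$ solves EOP if and only if there are $\alpha_i\ge0$ and $r_i\ge0$ with

$$\alpha_iu_i\le p+A_i^{\top}r_i,\qquad \alpha_iU_i=p\cdot x_i+b_i\cdot r_i. \tag{$*$}$$

When all $U_i>0$, the KKT conditions of BP-SOP are this same system, with $r_i\ge0$ and

$$\alpha_i=(w_i+\lambda_i)/U_i. \tag{$**$}$$

Indeed, the gradient of the objective in $x_i$ is $\alpha_iu_i$, so the first order condition is the inequality in $(*)$. Complementary slackness requires the two nonnegative terms on the left of the identity

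$$(p+A_i^\top r_i-\alpha_iu_i)\cdot x_i+r_i\cdot(b_i-A_ix_i)=p\cdot x_i+b_i\cdot r_i-\alpha_iU_i$$

to vanish. This is the equality in $(*)$.

($\Rightarrow$) Let $(x,p)$ be a thrifty equilibrium. By Lemma 1, each $x_i$ solves EOP. Choose $(\alpha_i,r_i)$ as in $(*)$ and set $\lambda_i=b_i\cdot r_i\ge0$. Then $\alpha_iU_i=w_i+\lambda_i>0$, so $U_i>0$ and $(**)$ holds. Hence $(\lambda,x,p,r)$ is a fixed point.

($\Leftarrow$) At a fixed point, $(*)$ and $(**)$ hold. So each $x_i$ solves EOP, and

$$p\cdot x_i=\alpha_iU_i-b_i\cdot r_i=(w_i+\lambda_i)-\lambda_i=w_i .$$

By Lemma 1, $(x,p)$ is a thrifty equilibrium. ∎

### A.3 Proof of Proposition 1

Take two goods of capacity $1$, give both agents the constraint $z_1+z_2\le1$, and use the following data.

| | Utility for good 1 | Utility for good 2 | Budget |
|---|---|---|---|
| Agent 1 | 1 | 1 | 2 |
| Agent 2 | 2 | 1 | 1 |

Set $p=(2,1)$, and give good 1 to agent 1 and good 2 to agent 2. Both goods are sold and both budgets are spent. Agent 1 has the largest utility that her constraint allows. Agent 2's utility for any bundle equals its cost, so she cannot afford more than her utility of $1$. Thus this is an equilibrium.

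Every feasible allocation gives each agent one unit in total, so $U_1=1$. For every $\lambda\ge0$, the unique optimum of BP-SOP therefore gives good 1 to agent 2 and good 2 to agent 1. By Theorem 1, a fixed point would be a thrifty equilibrium with this allocation. Spending the budgets forces $p=(1,2)$. But then agent 1 could obtain the same utility more cheaply from good 1. Hence there is no fixed point. ∎

### A.4 Proof of Corollary 1

Suppose that an equilibrium is not thrifty. Then some agent $i$ has an optimal bundle $z$ with $p\cdot z<w_i$. If some $z'\in X_i$ had higher utility, a small step from $z$ towards $z'$ would be affordable and better. So $z$ and $x_i$ are distinct maximizers of her utility over $X_i$, contrary to the hypothesis. Every equilibrium is therefore thrifty, and Theorem 1 applies.

Under condition 1, her utility is unbounded on $X_i$ and has no maximizer. Under condition 2, either condition 1 holds or every good lies in a type of $T_i$. In the latter case the only maximizer consists of one unit of her favorite good in each type. ∎

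### A.5 Proof of Theorem 2

Let $W=\sum_iw_i$. Choose $M>\max_i W/(u_{ij(i)}\bar s_{j(i)})$ and $P>M\max_{i,j}u_{ij}$. Put $Y_i=\{z\in X_i:z\le\bar s+\mathbf 1\}$. On the nonempty compact convex set $K=\prod_iY_i\times[0,P]^m\times[0,M]^n$, define

$$F(x,p,\alpha)=\Big((\alpha_iu_i-p)_i,\ \ \sum_ix_i-\bar s,\ \ (w_i-p\cdot x_i)_i\Big).$$

Let $\Pi_K$ be the Euclidean projection onto $K$. By Brouwer's theorem, the continuous map $v\mapsto\Pi_K(v+F(v))$ fixes some $v=(x,p,\alpha)\in K$. Then $F(v)\cdot(v'-v)\le0$ for all $v'\in K$. Varying one block at a time gives three properties:

- **(a)** $x_i$ maximizes $(\alpha_iu_i-p)\cdot z$ over $Y_i$.
- **(b)** $p_j=P$ if good $j$ is oversold, and $p_j=0$ if it is undersold.
- **(c)** $\alpha_i=0$ if agent $i$ overspends, and $\alpha_i=M$ if she underspends.

*No good is oversold.* At the price $P$, a good has a negative coefficient in (a) for every agent, so nobody buys it. By (b), no good is oversold. Hence $x_i\le\bar s$, the added bound in $Y_i$ is slack, and by convexity (a) holds over all of $X_i$. Comparing $x_i$ with $0$ gives

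$$p\cdot x_i\le\alpha_iU_i. \tag{1}$$

*Budgets are spent exactly.* By (c) and (1), nobody overspends. Together with (b), this gives $p\cdot\bar s=\sum_ip\cdot x_i\le W$. Agent $i$ is free to add more of good $j(i)$, so (a) implies

$$\alpha_iu_{ij(i)}\le p_{j(i)}\le W/\bar s_{j(i)}.$$

Thus $\alpha_i<M$, and (c) gives $p\cdot x_i=w_i$. Now (1) shows that $\alpha_i>0$.

*No good is undersold.* An undersold good $j$ has price $0$, and hence a positive coefficient in (a) for every agent. Each agent must therefore have a tight constraint that contains $j$. Since types are disjoint, this is the same type $t$ for all agents. Exactly $n$ units of type $t$ are then sold, so $n<\sum_{k\in t}\bar s_k$. As all $n$ agents are subject to this constraint, no feasible allocation exists, a contradiction.

Thus $x$ is feasible. Finally, if $z\in X_i$ and $u_i\cdot z\ge U_i$, then (a) gives

$$p\cdot z\ge p\cdot x_i+\alpha_i(u_i\cdot z-U_i)\ge p\cdot x_i .$$

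So each $x_i$ solves EOP. By Lemma 1, $(x,p)$ is a thrifty equilibrium, and Theorem 1 provides the fixed point. ∎
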